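# Fractional Dominance Move: An Exact Min–Max Theorem for Comparing Solution Sets in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dominance move (DoM) of Li and Yao is the least total distance that the points of one solution set must travel to weakly dominate another set. We show that its linear programming relaxation has an exact meaning for any number of objectives. It equals the largest advantage of the second set over the first under any unary indicator that is weakly Pareto compliant, submodular, and 1-Lipschitz on single solutions in the Manhattan distance. Up to sign and scale, this class contains the hypervolume, R2, IPF and IGD⁺ indicators. The worst case over the whole class can be calculated exactly, in time polynomial in both the cardinality of the sets and the number of objectives. We then determine how far DoM lies from this value. For two objectives they coincide, and a weighted hypervolume attains the worst case. For up to four objectives they differ by at most an absolute constant factor, which a deterministic polynomial-time algorithm achieves. For five or more, the worst-case ratio is logarithmic in the cardinality. Unless $\mathsf P=\mathsf{NP}$, DoM has a polynomial-time constant-factor approximation if and only if there are at most four objectives.

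**Keywords:** multiple criteria, quality measure, duality, submodularity, approximation algorithms

## 1 Introduction

Comparing the outcomes of two multiobjective optimizers usually begins with a choice of quality indicator. A second choice follows: a reference point, a reference set, or a distribution of utility functions. The verdict can depend on both. One would therefore like to know the whole range of verdicts that reasonable choices can produce.

Li and Yao [1] proposed to avoid these choices. Their dominance move $D(P,Q)$ is the least total Manhattan distance over which the points of $P$ must be moved so that they weakly dominate $Q$. It has no parameters and detects dominance between sets exactly. They gave an $O(N\log N)$ algorithm for $N$ points and two objectives, and asked for an efficient calculation with more. Later work supplied assignment and mixed-integer formulations without polynomial running time guarantees [7, 8].

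Two questions arise. What does a dominance move tell a decision maker, whose concern is the value of the solutions? And how much of this information can be obtained efficiently when there are many objectives?

In this paper, we answer both through the *fractional dominance move* $D^*(P,Q)$, in which moves may be taken with fractional weights. Call a unary indicator *admissible* if it respects weak dominance, has diminishing returns, and is 1-Lipschitz on single solutions. The last condition fixes the unit of measurement. Our main result (Theorem 1) is that, for any number $m$ of objectives,

$$
\{\,U(Q)-U(P): U\text{ admissible}\,\}=[-D^*(Q,P),\;D^*(P,Q)].
$$

Each endpoint is the value of a linear program with $(m+1)|P||Q|$ variables (Theorem 2). Thus the exact range over all admissible indicators can be calculated in polynomial time, although individual members of the class are #P-hard to evaluate.

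We then relate DoM itself to this range. In the table, the negative entries assume $\mathsf P\ne\mathsf{NP}$.

| Objectives | Worst case of $D/D^*$ | Polynomial-time approximation of $D$ |
|---|---|---|
| 2 | $1$ | exact [1] |
| 3 | bounded, at least $3/2$ | constant factor |
| 4 | bounded | constant factor, but no approximation scheme |
| 5 or more | $\Theta(\log \lvert Q\rvert)$ | factor $1+\ln\lvert Q\rvert$, but no constant factor |

In particular, $D^*$ extends the biobjective DoM to any number of objectives and keeps both its meaning and its tractability. The constant we obtain for three and four objectives is large, and we do not optimize it.

Section 2 fixes the terminology and reviews related work. Section 3 introduces the fractional measure and proves the min–max theorem. Section 4 gives the algorithms, and Section 5 gives examples and hard instances. Section 6 concludes.

## 2 Preliminaries and Related Work

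### 2.1 Terminology

All objectives are minimized. A solution is a point $x=(x^1,\dots,x^m)\in\mathbb R^m$, and a solution set is a nonempty finite set of solutions. In algorithmic statements the coordinates are rational.

We write $x\preceq x'$, and say that $x$ *weakly dominates* $x'$, if $x^j\le x'^j$ for all $j$. Let $\mathrm{Dom}(A)$ be the set of points weakly dominated by some point of $A$. We write $A\preceq B$ if $B\subseteq \mathrm{Dom}(A)$. Throughout, $|P|=n$ and $Q=\{q_1,\dots,q_l\}$.

The cheapest way for a point $x$ to weakly dominate a finite set $S$ is to move to the ideal point (the coordinatewise minimum) of $S\cup\{x\}$. Let $\chi_S(j,t)$ be $1$ if some $q\in S$ has $q^j\le t$, and $0$ otherwise. The distance of this move is

$$
d(x,S)=\sum_{j=1}^m\Big(x^j-\min_{q\in S}q^j\Big)_+=\sum_{j=1}^m\int_{-\infty}^{x^j}\chi_S(j,t)\,dt, \tag{1}
$$

with $d(x,\emptyset)=0$.

The dominance move $D(P,Q)$ is the minimum of $\sum d(p,S)$ over collections of pairs $(p,S)$, with $p\in P$, whose sets $S$ cover $Q$. A point $p$ may occur in several pairs, since merging these pairs does not increase the sum [1, Corollary 1].

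**Definition 1.** A real function $U$ on solution sets, with larger values preferred, is an *admissible indicator* if it has the following properties.

- (A1) If $A\preceq B$, then $U(A)\ge U(B)$.
- (A2) If $A\subseteq B$, then $U(A\cup\{x\})-U(A)\ge U(B\cup\{x\})-U(B)$ for every $x$.
- (A3) $|U(\{x\})-U(\{x'\})|\le\|x-x'\|_1$ for all $x,x'$.

The principal examples are *expected-utility indicators*, $U(A)=\mathbb E\max_{a\in A}u(a)$. Here $u$ is the nonincreasing utility function of a random decision maker. Conditions (A1) and (A2) hold for each $u$ separately, and (A3) says that the mean utility is 1-Lipschitz.

With signs reversed, these include IGD⁺ for any reference set [6]. They also include R2 and the integrated preference functional (IPF), with linear or Tchebycheff utilities and weights in $[0,1]$ [4, 5]. A weighted hypervolume $\mu(\mathrm{Dom}(A))$ [3] is admissible when $\mu$ is a finite measure whose one-dimensional marginals have densities at most $1$. After scaling, this covers the ordinary hypervolume within any bounding box.

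### 2.2 Related Work

Zitzler et al. [2] showed that binary indicators can express dominance relations that no finite collection of unary indicators can. Recently, Wittmann and Boehmer [9] characterized the weakly Pareto compliant, continuous and additive unary indicators as sums of measures of projections of the dominated region. All such sums have diminishing returns. Individual indicators can be expensive: the hypervolume [10] and the integral R2 indicator [11] are #P-hard when $m$ is part of the input.

Calculating DoM is a submodular cost allocation problem, and $D^*$ is its standard relaxation by the Lovász extension; see Chekuri and Ene [12]. Theorem 2 specializes that framework. Our contribution in Theorem 1 is to identify the relaxation with a worst case over a class of indicators that does not depend on $P$ or $Q$. The statement is analogous to Kantorovich–Rubinstein duality in optimal transport. Its proof uses Edmonds' marginal vectors [13] and a lattice exchange argument of the kind developed by Topkis [14].

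For fixed $m$, DoM is also a weighted problem of covering points by orthants. For $m=3$, known results therefore give a constant-factor approximation [15, 16] and a quasi-polynomial-time approximation scheme [17]. They do not apply to $m=4$, because covering by four-dimensional orthants has a logarithmic integrality gap (Pach and Tardos [19]). We use the quasi-uniform sampling scheme of Varadarajan [15] and Chan et al. [16], with a new weighted counting lemma in place of its combinatorial hypothesis. Chan et al. [18] earlier exploited the enlargement of objects whose cost is their length, in a planar stabbing problem.

On the negative side, Elbassioni, Gajjala and Ray [20] proved that hitting boxes in $\mathbb R^3$ with given points is NP-hard to approximate within any constant. An embedding like that of Lemma 4 transfers this to DoM with seven objectives. We reach five by a direct reduction, built on the rectangle system of [19].

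We use the following published results.

- **(R1)** Given a fractional set cover of $l$ elements, the greedy algorithm finds a cover of at most $1+\ln l$ times its cost [21].
- **(R2)** For $h\ge1$, halfspaces cut $O(Nh^2)$ distinct subsets of size at most $h$ from $N$ points in general position in $\mathbb R^3$ [22].
- **(R3)** Minimum vertex cover in cubic graphs is APX-hard [23].
- **(R4)** For every constant $c$ there is a $\Delta$ such that approximating the domination number within factor $c$ is NP-hard on graphs of maximum degree at most $\Delta$ [24].

## 3 The Fractional Measure

**Definition 2.** A *fractional move* of $P$ to $Q$ assigns a weight $\lambda(p,S)\ge0$ to every $p\in P$ and nonempty $S\subseteq Q$, such that

$$
\sum_{p\in P}\sum_{S\ni q}\lambda(p,S)\ge1\qquad\text{for every }q\in Q.
$$

Its cost is $\sum_{p,S}\lambda(p,S)\,d(p,S)$. The *fractional dominance move* $D^*(P,Q)$ is the minimum cost.

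Integer weights give $D(P,Q)$, so $D^*\le D$. Write $y(S)=\sum_{q_i\in S}y_i$. By linear programming duality,

$$
D^*(P,Q)=\max\{\,y(Q): y\ge0,\ \ y(S)\le d(p,S)\text{ for all }p\in P,\ S\subseteq Q\,\}. \tag{2}
$$

We may think of $y_i$ as the gain of a decision maker who wants the solution $q_i$. To obtain an indicator, we must extend these gains to utility functions on the whole objective space. Each function must be monotone, and their *sum* must be 1-Lipschitz. The following inequality makes this possible without loss.

**Lemma 1.** *If $x\preceq x'$, then for all finite sets $S$ and $S'$,*

$$
d(x,S\cup S')+d(x',S\cap S')\le d(x,S)+d(x',S').
$$

*Proof.* Compare the integrands in (1) for each objective $j$. For $t<x^j$ we have $\chi_{S\cup S'}+\chi_{S\cap S'}\le\chi_S+\chi_{S'}$. For $x^j\le t<x'^j$ only the terms with $x'$ contribute, and $\chi_{S\cap S'}\le\chi_{S'}$. ∎

**Theorem 1.** *For every $m$ and all solution sets $P,Q\subset\mathbb R^m$,*

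$$
D^*(P,Q)=\max\{\,U(Q)-U(P):U\text{ admissible}\,\}.
$$

*The maximum is attained by an expected-utility indicator with $l$ equally likely decision makers. The differences $U(Q)-U(P)$ of admissible indicators fill exactly the interval $[-D^*(Q,P),D^*(P,Q)]$.*

*Proof.* Let $Q_i=\{q_1,\dots,q_i\}$, with $Q_0=\emptyset$.

First let $U$ be admissible, and put $y_i=U(P\cup Q_i)-U(P\cup Q_{i-1})$. By (A1), $y_i\ge0$. Fix $p\in P$ and $S\subseteq Q$. For $q_i\in S$, (A2) gives

$$
y_i\le U\big(\{p\}\cup(S\cap Q_i)\big)-U\big(\{p\}\cup(S\cap Q_{i-1})\big).
$$

Let $I$ be the ideal point of $S\cup\{p\}$. Summing over $S$, and then using (A1) and (A3), we obtain

$$
y(S)\le U(\{p\}\cup S)-U(\{p\})\le U(\{I\})-U(\{p\})\le d(p,S).
$$

Thus $y$ is feasible in (2), and

$$
U(Q)-U(P)\le U(P\cup Q)-U(P)=y(Q)\le D^*(P,Q).
$$

Conversely, let $y$ be optimal in (2). For $x\in\mathbb R^m$ define

$$
g_i(x)=\max_{S\subseteq Q_i}\big(y(S)-d(x,S)\big),\qquad u_i(x)=g_i(x)-g_{i-1}(x).
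$$

Note that $g_0=0$. The functions $u_1,\dots,u_l$ have four properties.

(i) *Each $u_i$ is nonincreasing.* Let $x\preceq x'$. Let $S\subseteq Q_{i-1}$ attain $g_{i-1}(x)$, and let $S'\subseteq Q_i$ attain $g_i(x')$. Then $S\cup S'\subseteq Q_i$ and $S\cap S'\subseteq Q_{i-1}$. By Lemma 1,

$$
\begin{aligned}
g_i(x)+g_{i-1}(x')&\ge y(S\cup S')+y(S\cap S')-d(x,S\cup S')-d(x',S\cap S')\\
&\ge y(S)+y(S')-d(x,S)-d(x',S')\\
&=g_{i-1}(x)+g_i(x').
\end{aligned}
$$

Hence $u_i(x)\ge u_i(x')$.

(ii) *Their sum is 1-Lipschitz.* The sum is $g_l$, which by (1) is a maximum of 1-Lipschitz functions.

(iii) *Each $u_i$ vanishes on $P$.* For $p\in P$, feasibility of $y$ gives $g_i(p)\le0$, and the choice $S=\emptyset$ gives equality.

(iv) *$u_i(q_i)\ge y_i$.* We have $d(q_i,S\cup\{q_i\})=d(q_i,S)$. So adding $q_i$ to a set that attains $g_{i-1}(q_i)$ shows that $g_i(q_i)\ge g_{i-1}(q_i)+y_i$.

Now put $U(A)=\sum_{i=1}^l\max_{a\in A}u_i(a)$. This is the expected-utility indicator of $l$ equally likely decision makers with utilities $l\,u_i$. It is admissible by (i) and (ii). By (iii) and (iv), $U(P)=0$ and $U(Q)\ge y(Q)=D^*(P,Q)$. This proves the equality.

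Exchanging $P$ and $Q$ gives the left endpoint of the interval. Convex combinations of admissible indicators are admissible, so every intermediate value occurs. ∎

The theorem gives a meaning to the comparison of the two directed values. The inequality $D^*(P,Q)<D^*(Q,P)$ holds precisely when choosing $P$ has the smaller worst-case regret over admissible indicators. It also shows that the fractional measure behaves like DoM with respect to dominance and unions (compare [1, Proposition 1]).

**Proposition 1.** *For solution sets $A,B,C$, the following hold.*

(a) *$D^*(A,B)=0$ if and only if $A\preceq B$.*

(b) *If $A\preceq B$, then $D^*(A,C)\le D^*(B,C)$ and $D^*(C,B)\le D^*(C,A)$.*

(c) *$D^*(A,C)\le D^*(A,B)+D^*(B,C)$.*

(d) *$D^*(A,B\cup C)\le D^*(A,B)+\min\{D^*(A,C),D^*(B,C)\}$.*

*Proof.* Definition 2 gives $\max_{b\in B}\min_{a\in A}d(a,\{b\})\le D^*(A,B)\le D(A,B)$, which proves (a). Facts (b) and (c) follow from Theorem 1 and (A1).

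For (d), adding two fractional moves gives $D^*(A,B\cup C)\le D^*(A,B)+D^*(A,C)$. In particular, $D^*(B,B\cup C)\le D^*(B,C)$. Combining this with (c) gives the other bound. ∎

## 4 Calculating the Fractional Measure and Approximating DoM

### 4.1 Any Number of Objectives

Definition 2 has exponentially many variables, but (1) allows a compact formulation. For each objective $j$, list $Q$ as $q_{j1},\dots,q_{jl}$ in nondecreasing order of that objective. Let $t_{j1}\le\dots\le t_{jl}$ be the corresponding values, and let $t_{j,l+1}=\infty$. Consider the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_{p\in P}\sum_{j=1}^m\sum_{k=1}^l\big(\min\{t_{j,k+1},p^j\}-t_{jk}\big)_+\,w_{pjk}\\
\text{subject to}\quad&\sum_{p\in P}z_{pq}=1\ \ (q\in Q),\qquad z\ge0,\\
&w_{pjk}\ge z_{p,q_{jk}},\qquad w_{pjk}\ge w_{p,j,k-1}\ \ (k\ge2).
\end{aligned} \tag{3}
$$

**Theorem 2.** *The optimum of (3) is $D^*(P,Q)$. In time polynomial in the input size, with $m$ part of the input, one can find*

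(a) *an optimal fractional move with at most $nl$ nonzero weights, each at most $1$;*

(b) *a move of $P$ that weakly dominates $Q$ and has distance at most $(1+\ln l)\,D^*(P,Q)$.*

*Proof.* For fixed $z$, it is optimal to take each $w_{pjk}$ to be the running maximum. The objective then equals

$$
c(z)=\sum_{p}\sum_j\int_{-\infty}^{p^j}\max\{z_{pq}:q^j\le t\}\,dt,\qquad\text{where }\max\emptyset=0.
$$

Given a fractional move $\lambda$, put $z_{pq}=\sum_{S\ni q}\lambda(p,S)$. The integrand is at most $\sum_S\lambda(p,S)\chi_S(j,t)$, so $c(z)$ is at most the cost of $\lambda$. Decreasing entries of $z$ until $\sum_pz_{pq}=1$ does not increase $c(z)$.

Conversely, given a feasible $z$, let $\lambda(p,S)$ be the length of the set of $\theta\in(0,1]$ for which $\{q:z_{pq}\ge\theta\}=S$. At most $l$ nonempty sets occur for each $p$. Moreover,

$$
\sum_{S\ni q}\lambda(p,S)=z_{pq},\qquad\sum_S\lambda(p,S)\chi_S(j,t)=\max\{z_{pq}:q^j\le t\}.
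$$

So $\lambda$ is a fractional move of cost $c(z)$. This proves the first claim and (a). For (b), apply (R1) to the pairs of nonzero weight. ∎

### 4.2 The Biobjective Case

With two objectives nothing is lost by the relaxation. The number returned by the algorithm of [1] is exactly the worst-case loss in weighted hypervolume.

**Theorem 3.** *For $m=2$,*

$$
D(P,Q)=D^*(P,Q)=\max_\mu\big[\mu(\mathrm{Dom}(Q))-\mu(\mathrm{Dom}(P))\big],
$$

*where $\mu$ ranges over the finite measures whose two marginals have densities at most $1$.*

*Proof.* On each axis, mark the coordinates of $P\cup Q$ and one further value that exceeds them all by more than $D(P,Q)$. Consecutive marks define intervals $[t,t')$. These form the columns and rows of a grid. The region $\mathrm{Dom}(Q)\setminus\mathrm{Dom}(P)$ meets the grid in a union of cells, which we call *critical*.

Join a source to every column, and every row to a sink, with capacity equal to the length of the interval. Join a column to a row with infinite capacity if their cell is critical. Let $\varphi$ be the maximum flow. Spreading the flow of each critical cell uniformly over that cell gives a measure $\mu$ with marginal densities at most $1$. By Theorem 1,

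$$
\varphi=\mu(\mathrm{Dom}(Q))-\mu(\mathrm{Dom}(P))\le D^*(P,Q)\le D(P,Q).
$$

Theorem 1 bounds every other permitted measure in the same way, so it remains to show that $D(P,Q)\le\varphi$.

A minimum cut selects columns and rows of total length $\varphi$ that cover all critical cells. The last column and the last row are too long to be selected. Let $T_j$ be the union of the selected intervals on axis $j$. For a point $x$, define $x_-$ and $x_+$ by

$$
x_-^j=\min\{t\le x^j:[t,x^j)\subseteq T_j\},\qquad x_+^j=\min\{t\ge x^j:t\notin T_j\}.
$$

The map $x\mapsto x_-$ preserves weak dominance, and $(x_+)_-\preceq x$.

For $q\in Q$, the point $q_+$ lies in $\mathrm{Dom}(Q)$ and in a cell whose row and column are both unselected. That cell is not critical, so $p\preceq q_+$ for some $p\in P$. Hence $p_-\preceq q$.

Choose a minimal subset $P'\subseteq P$ such that $\{p_-:p\in P'\}\preceq Q$. By minimality the points $p_-$ are pairwise incomparable, so any two of them differ in both objectives. Each nonempty interval $[p_-^j,p^j)$ lies in $T_j$ and starts at the left end of a component of $T_j$. For fixed $j$, the intervals with $p\in P'$ are therefore disjoint. Moving each $p\in P'$ to $p_-$ thus costs at most $|T_1|+|T_2|=\varphi$. ∎

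### 4.3 Three and Four Objectives

**Theorem 4.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. For $m\le4$, it finds a move of $P$ that weakly dominates $Q$ and has distance at most $C\cdot D^*(P,Q)$.*

By adding constant objectives we may assume $m=4$. Call a point *exposed* if it lies outside $\mathrm{Dom}(P)$. A point that weakly dominates an exposed point is itself exposed.

Let $\mathbf 1=(1,1,1,1)$. A *shift* is a pair $(p,r)$ with $p\in P$ and radius $r>0$. It *covers* $x$ if $p-r\mathbf1\preceq x$. For a family $F$ of shifts, with repetitions allowed, let $W(F)$ be the sum of the radii. If $F$ covers $Q$, then applying to each $p$ its largest shift is a move of distance at most $4W(F)$.

The algorithm has four steps.

*Step 1.* Discard the points of $Q$ that are not exposed, and stop if none remain. Find the fractional move of Theorem 2(a), and let $s$ be its number of nonzero weights. For each pair $(p,S)$, put $\lfloor2s\lambda(p,S)\rfloor$ copies of the shift $(p,d(p,S))$ into $F$.

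Now $W(F)\le2sD^*(P,Q)$, and each point of $Q$ is covered by at least $2s-s=s$ shifts.

*Step 2.* Define the *$j$-box* of a shift $(p,r)$ as

$$
\{x:\ p-r\mathbf1\preceq x,\ \ x^j<p^j\}.
$$

An exposed point covered by a shift lies in one of its four boxes. Assign each $q\in Q$ to an objective $j$ such that $q$ lies in at least $k=s/4$ of the $j$-boxes. Treat the four resulting groups separately, each with its own copy of $F$.

By symmetry we describe the group $X$ of objective $4$, and say *box* for $4$-box. Initially $W(F)/k\le8D^*(P,Q)$.

We shall repeatedly discard half of the shifts and repair the points that lose too many boxes. The points of $X$ may lie in too many different subfamilies of boxes for the repairs to be cheap. The next lemma removes this obstacle by enlarging the shifts and displacing the points slightly.

**Lemma 2.** *Let $k>0$ and $0<\varepsilon\le1/2$. Let $X$ be a finite set of exposed points, each in at least $k$ boxes of $F$. Obtain $F^+$ by multiplying all radii by $1+2\varepsilon$. Let $\mathcal C(z)$ be the subfamily of $F^+$ whose boxes contain $z$, and let $\rho(\mathcal C)$ be the least radius in a subfamily $\mathcal C$.*

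*In polynomial time one can find, for each $x\in X$, a point $\tilde x\preceq x$ with $|\mathcal C(\tilde x)|\ge k$, such that for every $h$ the distinct families $\mathcal C(\tilde x)$ of size $h$ satisfy*

$$
\sum\rho(\mathcal C)\le c_1h^5\,W(F)/\varepsilon. \tag{4}
$$

*Here $c_1$ is an absolute constant.*

*Proof.* Fix $x\in X$. Let $r_0$ be the least radius among the shifts of $F$ whose boxes contain $x$, and put $\tau=\varepsilon r_0$. Consider the segment

$$
J=\{(x^1-\tau,\ x^2-\tau,\ x^3-\tau,\ \xi):\ x^4-2\tau\le\xi\le x^4-\tau\}.
$$

Every box of $F$ that contains $x$ contains all of $J$ after enlargement. So each $z\in J$ satisfies $|\mathcal C(z)|\ge k$ and $\rho(\mathcal C(z))\le2r_0$.

Let $(p,r)\in F^+$ be any shift whose box meets $J$. Then $p-r\mathbf1\preceq x-\tau\mathbf1$. Since $x$ is exposed, $p^j>x^j$ for some $j$, and hence $r>\tau$. The box spans the interval $[p^4-r,p^4)$ in the fourth objective, and this interval is longer than $J$. Therefore the box contains an end of $J$.

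The boxes that contain the lower end of $J$ meet it in nested initial segments. Those among them that contain a given $z\in J$ are thus determined by their number. The other boxes that meet $J$ do so in nested final segments, and the same holds for them. Hence at most $h+1$ distinct families of size $h$ occur along $J$.

We have $\sum_{h\ge1}(h+1)/\big(h(h+1)^2\big)=1$. So some family $\mathcal C$, of some size $h$, occurs on a part of $J$ of length at least

$$
\frac{\tau}{h(h+1)^2}\ \ge\ \frac{\varepsilon\,\rho(\mathcal C)}{8h^3}. \tag{5}
$$

Choose $\tilde x$ in that part. It can be found by sorting the endpoints of the boxes along $J$.

To prove (4), let $N(\xi)$ be the number of boxes of $F^+$ that meet the hyperplane $z^4=\xi$. Then

$$
\int N(\xi)\,d\xi=W(F^+)\le2W(F).
$$

Within this hyperplane the boxes are octants $\{z\in\mathbb R^3:a\preceq z\}$. We claim that they determine at most $c_0N(\xi)h^2$ distinct families of size $h$, for an absolute constant $c_0$.

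Choose one witness point for each family. In each objective, replace the coordinates of all corners and witnesses by $4^{\mathrm{rank}}$, giving equal values equal ranks. Then $\sum_{j\le3}a^j/z^j$ is at most $3$ if $a\preceq z$, and exceeds $4$ otherwise. So each family is cut from the corners by a halfspace. This remains true after the corners are perturbed into general position, and (R2) proves the claim.

Each chosen family of size $h$ occurs in the hyperplane $z^4=\xi$ for a set of values $\xi$ whose length is at least (5). Integrating the claim over $\xi$ gives

$$
\sum\frac{\varepsilon\,\rho(\mathcal C)}{8h^3}\le2c_0h^2\,W(F),
$$

which is (4) with $c_1=16c_0$. ∎

**Lemma 3.** *There is an absolute constant $k_0\ge256$ with the following property. Let $F$ and $X$ be as in Lemma 2, with $k\ge k_0$. Put $\varepsilon=1/\lfloor k^{1/4}\rfloor$ and $k'=(1-\varepsilon)k/2$. In deterministic polynomial time one can find families of shifts $F'\subseteq F^+$ and $G$, and a set $X'$ of at most $|X|$ exposed points, such that*

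(a) *each point of $X$ is covered by $G$ or weakly dominated by a point of $X'$;*

(b) *each point of $X'$ lies in at least $k'$ boxes of $F'$;*

(c) *$W(G)+W(F')/k'\le(1+5\varepsilon)\,W(F)/k$.*

*Proof.* Apply Lemma 2. Put each member of $F^+$ into $F'$ independently with probability $1/2$. Call a family $\mathcal C=\mathcal C(\tilde x)$ *depleted* if fewer than $(1-\varepsilon)|\mathcal C|/2$ of its members are in $F'$.

For each distinct depleted family, put a member of least radius into $G$. Let $X'$ consist of the points $\tilde x$ whose families are not depleted. Then (a) and (b) hold.

We have $\varepsilon^2\ge k^{-1/2}$. By the Chernoff bound, a family of size $h\ge k$ is depleted with probability at most $e^{-\varepsilon^2h/4}\le e^{-\sqrt h/4}$. So (4) gives

$$
\mathbb E\,W(G)\le\frac{c_1W(F)}{\varepsilon}\sum_{h\ge k}h^5e^{-\sqrt h/4}\le\varepsilon\,\frac{W(F)}k .
$$

For the last inequality, choose $k_0$ so that the sum is at most $k^{-3/2}/c_1$ for all $k\ge k_0$. Also, since $\varepsilon\le1/4$,

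$$
\frac{\mathbb E\,W(F')}{k'}=\frac{1+2\varepsilon}{1-\varepsilon}\cdot\frac{W(F)}k\le(1+4\varepsilon)\frac{W(F)}k .
$$

Thus (c) holds in expectation. Its left side is a linear function of the random choices plus at most $|X|$ terms of the form $\rho(\mathcal C)\cdot\mathbb 1[\mathcal C\text{ is depleted}]$. The conditional probabilities of depletion are binomial tails and can be calculated exactly. The method of conditional expectations therefore finds a choice that satisfies (c). ∎

*Step 3.* While $k\ge k_0$, apply Lemma 3, output $G$, and replace $(F,X,k)$ by $(F',X',k')$.

*Step 4.* When $k<k_0$, output all remaining shifts.

*Proof of Theorem 4.* The parameter $k$ stays positive, so Step 4 covers the last set $X$. By Lemma 3(a), the output covers the original group.

Let $\Phi$ be the sum of the radii output so far, plus $W(F)/k$. Initially $\Phi\le8D^*(P,Q)$, and each round multiplies $\Phi$ by at most $1+5\varepsilon$. We have $\varepsilon\le2k^{-1/4}$, and $k$ at least halves in each round. The sum of the values of $\varepsilon$ is therefore at most $2k_0^{-1/4}/(1-2^{-1/4})$. Hence $\Phi=O(D^*(P,Q))$ at the end of Step 3, and the total radius output is at most $k_0\Phi$.

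Combining the four groups and converting the shifts into a move multiplies this bound by $16$.

There are $O(\log s)$ rounds. In each round, every new coordinate or radius arises from a bounded number of arithmetic operations on earlier ones. So bit lengths and running time are polynomial. ∎

## 5 Examples and Hard Instances

### 5.1 Artificial Examples

Li and Yao [1, Section 4] showed that their procedure fails on the three-objective sets

$$
\begin{aligned}
P&=\{(2,2,2),\ (2,2.2,1.5),\ (3,1.6,1.6)\},\\
Q&=\{(2,1.2,2.1),\ (2,2.1,1),\ (4,1.5,1.5)\}.
\end{aligned}
$$

It returns $1.6$, while $D(P,Q)=1.5$. The vector $y=(0.8,0.6,0.1)$ is feasible in (2), so the linear program (3) returns the correct value $1.5$.

Equality can fail for three objectives. Let

$$
P=\{(2,0,0),(0,2,0),(0,0,2)\},\qquad Q=\{(1,1,0),(1,0,1),(0,1,1)\}.
$$

A point of $P$ needs distance $1$ to cover any point of $Q$, and at that distance it covers two. It needs distance $2$ to cover all three. So $D(P,Q)=2$. Taking each of the three unit moves with weight $1/2$, and $y_i=1/2$ in (2), shows that $D^*(P,Q)=3/2$.

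### 5.2 Four Objectives

The approximation factor for four objectives cannot be brought arbitrarily close to $1$. The construction adapts the known representation of four-colorable graphs by four linear orders [25].

**Proposition 2.** *Calculating DoM with four objectives is APX-hard.*

*Proof.* Take a cubic graph on the vertices $1,\dots,\nu$, and greedily find a proper coloring $a(v)\in\{0,1,2,3\}$. Index the objectives by $0,1,2,3$. Let $\oplus$ denote bitwise exclusive or, and let $K=\nu+1$. Define

$$
p_v^j=\begin{cases}Kv,&j=a(v),\\[2pt]-K\big(K\,(j\oplus a(v))+v\big),&j\ne a(v).\end{cases}
$$

For each edge $uv$, let $q_{uv}$ be the coordinatewise maximum of $p_u$ and $p_v$, lowered by $1$ in the objectives $a(u)$ and $a(v)$. Then $d(p_u,\{q_{uv}\})=1$. Lowering $p_u$ by $1$ in objective $a(u)$ covers the points of all edges at $u$.

We claim that for $w\notin\{u,v\}$, the point $p_w$ exceeds both $p_u$ and $p_v$ in some objective. If $a(w)\notin\{a(u),a(v)\}$, objective $a(w)$ works. Otherwise assume by symmetry that $a(w)=a(u)$. If $w>u$, objective $a(u)$ works.

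If $w<u$, consider the two objectives outside $\{a(u),a(v)\}$. They have the form $j$ and $j\oplus a(u)\oplus a(v)$, so one of them satisfies $j\oplus a(u)<j\oplus a(v)$. In that objective $p_w^j>p_u^j>p_v^j$. This proves the claim.

All coordinates of $P$ are multiples of $K$, so $d(p_w,\{q_{uv}\})\ge K>\nu$. In any move of distance at most $\nu$, the vertices whose points travel at least $1$ therefore form a vertex cover. For longer moves, take all vertices. Thus every move yields a vertex cover of size at most its distance, and $D(P,Q)$ equals the vertex cover number. Apply (R3). ∎

### 5.3 Five or More Objectives

**Theorem 5.** *Fix $m\ge5$.*

(a) *There are instances with $l$ arbitrarily large and $D(P,Q)>\frac1{16}(\log_2l)\,D^*(P,Q)$.*

(b) *Approximating $D(P,Q)$ within any constant factor is NP-hard.*

It suffices to treat $m=5$. Both parts use the following covering problem.

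Fix integers $M,L\ge2$ and a set of labels $V\subseteq\mathbb Z_M\setminus\{0\}$. A *route* is a pair of words $x,y\in\mathbb Z_M^L$. It starts at $x$, and at stage $i=1,\dots,L$ it replaces the letter $x_i$ by $y_i$.

A *transition* is a triple $(z,i,v)$ with $z\in\mathbb Z_M^L$, $1\le i\le L$ and label $v\in V$. A route *uses* this transition if it is at $z$ just before stage $i$ and $y_i-x_i=v$. A stage with $y_i-x_i\notin V$ uses no transition.

Some routes, each using at least one transition, are designated as *demands*. A *cover* is a set of transitions of which every demand uses at least one.

**Lemma 4.** *In time polynomial in $M^L$ one can construct $P,Q\subset\mathbb R^5$, with one point of $Q$ per demand, such that $D(P,Q)$ is the minimum size of a cover and $D^*(P,Q)$ is at most the minimum weight of a fractional cover.*

*Proof.* Regard letters as integers from $0$ to $M-1$, and represent a route by

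$$
(\alpha,\beta)=\Big(\sum_ix_iM^{i-1},\ \sum_iy_iM^{L-i}\Big).
$$

Using $(z,i,v)$ means that the letters $x_i,\dots,x_L$ and $y_1,\dots,y_i$ have prescribed values. These are leading digits of $\alpha$ and $\beta$. So the routes that use a given transition are the integer points of a rectangle $[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$.

Let $K$ be the number of transitions. Represent transitions and demands, respectively, by

$$
p=(K\alpha_1,-K\alpha_2,K\beta_1,-K\beta_2,1),\qquad q=(K\alpha,-K\alpha,K\beta,-K\beta,0).
$$

A point $p$ needs distance at least $1$ to cover any demand. Lowering its last objective by $1$ covers exactly the demands that use its transition. Covering any other demand costs more than $K$, which exceeds the cost of lowering all of $P$. Both claims follow. ∎

*Proof of Theorem 5(a).* This is the gap of Pach and Tardos [19]. We include a proof by the folklore token argument for increasing paths (compare [26]).

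Let $M=2$ and $V=\{1\}$. The demands are the routes that use at least $L/2$ transitions. Giving weight $2/L$ to each of the $L2^L$ transitions shows that $D^*\le2^{L+1}$.

Let $\mathcal S$ be a cover. Each of the $L2^{L-1}$ edges of the cube $\mathbb Z_2^L$ carries two transitions. Call an edge *free* if neither of them is in $\mathcal S$. Place a token on every vertex. For $i=1,\dots,L$, swap the two tokens on each free edge in direction $i$.

Every token follows a route that avoids $\mathcal S$, so it moves fewer than $L/2$ times. Counting the moves gives

$$
2\big(L2^{L-1}-|\mathcal S|\big)<L2^{L-1},
$$

that is, $|\mathcal S|>L2^{L-2}$. Hence $D/D^*>L/8$, while $2^L\le l\le4^L$. ∎

*Proof of Theorem 5(b).* Take a graph with vertex set $V=\{1,\dots,\nu\}$, maximum degree at most $\Delta$, and domination number $\gamma$. Note that $\gamma\ge\nu/(\Delta+1)$. Put

$$
M=6\nu,\qquad L=12(\Delta+1)^2 .
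$$

The demands are the routes whose labels include the entire closed neighborhood of some vertex. For fixed $\Delta$, Lemma 4 gives an instance of polynomial size. We show that

$$
\frac\gamma4\le\frac{D(P,Q)}{LM^L}\le\gamma. \tag{6}
$$

Together with (R4), this proves the claim.

For the upper bound, take all transitions whose labels lie in a minimum dominating set.

For the lower bound, let $\mathcal S$ be a cover. A *line* $\ell$ in direction $i$ is a set of $M$ words that agree outside position $i$. Call a label $v$ *heavy* on $\ell$ if more than half of the transitions $(z,i,v)$ with $z\in\ell$ belong to $\mathcal S$. Let $T_\ell$ be the set of heavy labels. For a uniformly random line among all $LM^{L-1}$ lines,

$$
\mathbb E\,|T_\ell|\le\frac{2|\mathcal S|}{LM^L}. \tag{7}
$$

We show that $T_\ell$ dominates most vertices. Fix a closed neighborhood $\{v_1,\dots,v_b\}$. For $0\le s\le b$ and $0\le i\le L$, let $Z_s^i$ be the set of words that some route reaches after stage $i$, having so far used all the labels $v_1,\dots,v_s$ and no transition of $\mathcal S$.

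The letters $y_{i+1},\dots,y_L$ do not affect the first $i$ stages, so a partial route can be continued freely. In particular, $Z_0^i$ contains every word, and $Z_s^{i-1}\subseteq Z_s^i$. Since $\mathcal S$ is a cover, $Z_b^L=\emptyset$.

For a line $\ell$ in direction $i$, let $a_s$ and $a_s'$ be the fractions of $\ell$ that lie in $Z_s^{i-1}$ and $Z_s^i$, respectively. Two implications hold.

1. If $a_s>1/6$, then $a_s'=1$. Indeed, only $\nu=M/6$ words of $\ell$ lead to a given word of $\ell$ by a transition. So some word of $Z_s^{i-1}\cap\ell$ leads to it without using any transition.
2. If $v_{s+1}$ is not heavy on $\ell$, then $a_{s+1}'\ge a_s-1/2$. Indeed, adding $v_{s+1}$ in position $i$ permutes $\ell$, and at most half of these transitions are in $\mathcal S$.

Call $\ell$ *stable* if $a_s'-a_s<1/6$ for $s=1,\dots,b$. Suppose that $\ell$ is stable and that none of $v_1,\dots,v_b$ is heavy on it. Then, for each $s<b$,

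$$
a_s>\tfrac56\ \Rightarrow\ a_{s+1}'>\tfrac13\ \Rightarrow\ a_{s+1}>\tfrac16\ \Rightarrow\ a_{s+1}'=1\ \Rightarrow\ a_{s+1}>\tfrac56 .
$$

Starting from $a_0=1$, we obtain $a_b>5/6$, which contradicts $Z_b^L=\emptyset$. So $T_\ell$ meets the neighborhood whenever $\ell$ is stable.

For each $s$, the nonnegative quantity $a_s'-a_s$ has expectation

$$
\frac1L\sum_{i=1}^L\frac{|Z_s^i|-|Z_s^{i-1}|}{M^L}\le\frac1L .
$$

By Markov's inequality, a random line is unstable with probability at most $6b/L\le1/\big(2(\Delta+1)\big)$. The expected number of vertices not dominated by $T_\ell$ is therefore at most $\nu/\big(2(\Delta+1)\big)\le\gamma/2$.

Adding these vertices to $T_\ell$ gives a dominating set. By (7),

$$
\gamma\le\frac{2|\mathcal S|}{LM^L}+\frac\gamma2,
$$

which gives the lower bound in (6). ∎

Theorems 4 and 5 together locate the threshold.

**Corollary 1.** *Fix the number $m$ of objectives. The ratio $D/D^*$ is bounded if and only if $m\le4$. Unless $\mathsf P=\mathsf{NP}$, DoM has a polynomial-time constant-factor approximation if and only if $m\le4$.*

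## 6 Conclusions

This paper has identified the fractional dominance move with the worst-case difference between two solution sets over all admissible indicators. Two linear programs give the complete range of verdicts of this class, for any number of objectives and without a reference point or reference set. Like DoM, the measure depends on the units of the objectives, which enter through condition (A3).

The original DoM equals this worst case for two objectives and stays within a constant factor of it for up to four. From five objectives on, it can exceed every admissible indicator difference by a logarithmic factor, and it is NP-hard to approximate within any constant. These results favor the fractional measure for many-objective comparisons.

We have not determined the worst-case value of $D/D^*$ for three or four objectives. It would also be useful to have a fast combinatorial algorithm for (3), comparable to the biobjective procedure of [1].
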